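# Cost-Driven Representation Learning for Linear Quadratic Gaussian Control: Nearly Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the control of an unknown partially observable linear system through a state representation learned from scalar costs. For finite-horizon time-varying Linear Quadratic Gaussian (LQG) control, Tian, Zhang, Tedrake and Sra proved that $n$ trajectories give a suboptimality gap of order $n^{-1/4}$, times a factor exponential in the controllability index. They assume controllability, cost observability and a lower bound on certain singular values. We remove these three assumptions and determine the minimax gap up to logarithmic factors. For stable systems with horizon $T$, $d_y$ observations, $d_u$ inputs and state costs of rank at most $d_c$, it is

$$T\min(d_c,d_u,d_y)\cdot\min\Big(1,\frac{d_c(d_y+d_u)}{n}\Big).$$

The state dimension does not appear. The upper bound is attained by a polynomial-time algorithm that predicts only costs and returns a stable recursive filter. The lower bound holds for every learner given the same data. We also determine, up to logarithmic factors, the minimax error for recovering the state representation function.

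## 1 Introduction

A controller with high-dimensional, noisy observations must compress its history into a latent state. The compression can be trained to reconstruct observations (Hafner et al., 2019) or to predict costs, as in MuZero (Schrittwieser et al., 2020). The second, *cost-driven*, approach can ignore what is irrelevant to the task, but its supervision is a single number per step.

Tian et al. (2022) gave a finite-sample guarantee for this approach in time-varying LQG control. Let $d_x$ be the state dimension, $d=d_y+d_u$, and $\ell$ the controllability index. Up to logarithms and conditioning parameters, their Theorem 1 and its proof bound the suboptimality gap by

$$c^{\ell}\ell^{5/2}\,d\,d_x^{7/4}\,n^{-1/4}+T^{10}d^5d_x^6\,n^{-1},\qquad c>1, \tag{1.1}$$

for sufficiently large $n$. Their representation error decays as $n^{-1/4}$ before step $\ell$ and as $n^{-1/2}$ afterwards. They leave open how to improve the dependence on $\ell$ and how to learn a recursive filter. To our knowledge, (1.1) is the best previous bound for this problem. The sequel (Tian et al., 2026) treats time-invariant systems, under controllability and observability assumptions.

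Other work on learning LQG control mostly takes the cost function as known and the system as time-invariant. This includes the upper bounds of Mania et al. (2019) and Zheng et al. (2021), and the local minimax lower bounds of Lee et al. (2026). Here the cost is an unknown function of the hidden state, and input-output data do not determine it. Furieri et al. (2020) learn time-varying output-feedback policies from cost evaluations, at rate $n^{-1/2}$ up to logarithms, with on-policy data and costs on the outputs. This leaves the question:

> *How many trajectories does it take to solve LQG control from costs?*

We answer it up to logarithmic factors. Theorem 1 replaces (1.1) by $\widetilde O(T\min(d_c,d_u,d_y)\,d_c\,d/n)$, where $d_c\le d_x$, for every $n$ and under stability and regularity alone. Under the assumptions of Tian et al. (2022), it also recovers the representation at rate $n^{-1/2}$ at every step. Theorem 2 gives matching lower bounds.

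**Challenges & techniques.** The losses in (1.1) come from factorizing a possibly rank-deficient quadratic form, and then fitting dynamics to poorly excited latent states. We plan before we factorize. We predict the cumulative cost from the recent history *and the future inputs*, and minimize the prediction over those inputs. The input cost makes this step well conditioned. It rests on first-period certainty equivalence (Simon, 1956) and is a cost-based analogue of subspace predictive control (Favoreel et al., 1999). Cumulative cost targets are from Tian et al. (2022), and Tian et al. (2026) include the current input among the covariates.

To obtain linear dependence on $d$, we replace least squares by the principal Hessian estimator of Li (1992), and bound its error in operator norm.

We then compress the predictors into a recursive filter by a Hankel SVD (Ho and Kalman, 1966; Kung, 1978; Dewilde and van der Veen, 1998). An orthogonality argument, like the one for tensor trains (Oseledets, 2011), bounds the error with no condition on the Hankel singular values.

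**Implications.** State coordinates are statistically free as long as they do not raise the rank of the cost. Also, recovering the state is harder than controlling it. Without a singular value condition, the best squared representation error is of order $n^{-1/2}$, while the best suboptimality gap is of order $n^{-1}$.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|v\|_P^2=v^\top Pv$. Semicolons stack vertically, and $v_{i:j}=[v_i;\dots;v_j]$. For symmetric $X$, the matrix $[X]_+$ has the negative eigenvalues of $X$ set to zero. The least positive singular value of $X$ is $\sigma^+_{\min}(X)$, with $\sigma_{\min}^+(0)=\infty$. We set $\operatorname{dist}(X,X')=\min_S\|X-SX'\|$ over orthogonal $S$. The symbol $\lesssim$ hides a factor that depends only on the constants $\alpha,\rho,\kappa$ below.

## 2 Problem setup

For a horizon $T\ge1$, consider

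$$x_{t+1}=A_tx_t+B_tu_t+w_t\quad(0\le t<T),\qquad y_t=C_tx_t+v_t\quad(0\le t\le T),$$

with $x_t\in\mathbb R^{d_x}$, $y_t\in\mathbb R^{d_y}$ and $u_t\in\mathbb R^{d_u}$. The vectors $x_0,w_t,v_t$ are independent centered Gaussians with covariances $\Sigma_0,\Sigma_{w_t},\Sigma_{v_t}$. The costs are $c_t=\|x_t\|_{Q_t}^2+\|u_t\|_{R_t}^2$ for $t<T$ and $c_T=\|x_T\|_{Q_T}^2$, with $Q_t\succeq0$.

Let $d_c\in\{1,\dots,d_x\}$ bound the rank of every $Q_t$. The choice $d_c=d_x$ is always valid. Put

$$d=d_y+d_u,\qquad r=\min(d_c,d_u,d_y),\qquad \Phi_{t,s}=A_{t-1}\cdots A_s,\qquad \Phi_{t,t}=I.$$

**Assumption 1 (Uniform exponential stability).** There are $\alpha\ge1$ and $\rho\in(0,1)$ with $\|\Phi_{t,s}\|\le\alpha\rho^{t-s}$ for all $s\le t$.

**Assumption 2 (Regularity).** The matrices $B_t,C_t,Q_t,R_t,\Sigma_0,\Sigma_{w_t},\Sigma_{v_t}$ have norm at most $\kappa$, and $R_t,\Sigma_{v_t}\succeq\kappa^{-1}I$.

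These follow from Assumptions 1 and 4 of Tian et al. (2022). We do not use their Assumptions 2, 3 and 5.

Let $\xi_0=y_0$ and $\xi_t=[u_{t-1};y_t]$, so that the history is $h_t=\xi_{0:t}$. A policy $\pi$ chooses $u_t$ from $h_t$ and has expected cost $J(\pi)=\mathbb E^\pi\sum_{t=0}^Tc_t$. Let $\pi^*$ be an optimal policy.

As in Tian et al. (2022), the learner knows $(R_t)$ and receives $n$ independent trajectories of observations, inputs and costs under i.i.d. inputs $u_t\sim\mathcal N(0,I)$. Any other constant input variance reduces to this one by rescaling. Our algorithm is also given $d_x$, $d_c$ and a tuning constant determined by $\alpha,\rho,\kappa$.

### 2.1 Latent model of finite-horizon time-varying LQG

We recall the standard solution (Åström, 1970). Let $z_t=\mathbb E[x_t\mid h_t]$, and let $\Sigma_t^-$ be the covariance of the error in predicting $x_t$ just before $y_t$ is seen. The Kalman gain is $L_t=\Sigma_t^-C_t^\top(C_t\Sigma_t^-C_t^\top+\Sigma_{v_t})^{-1}$. Then $z_0=L_0i_0$ and

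$$z_{t+1}=A_tz_t+B_tu_t+L_{t+1}i_{t+1},\qquad y_t=C_tz_t+(I-C_tL_t)i_t. \tag{2.1}$$

The innovations $i_t\sim\mathcal N(0,C_t\Sigma_t^-C_t^\top+\Sigma_{v_t})$ are independent and are unaffected by the policy. Equivalently,

$$z_t=F_tz_{t-1}+G_t\xi_t,\qquad F_t=(I-L_tC_t)A_{t-1},\qquad G_t=[(I-L_tC_t)B_{t-1},\,L_t],$$

with $F_0=0$ and $G_0=L_0$. Writing $\Psi_{t,s}=F_t\cdots F_{s+1}$ and $\Psi_{t,t}=I$, we have

$$z_t=\sum_{s\le t}\Psi_{t,s}G_s\xi_s=:M_th_t. \tag{2.2}$$

Let $\|x\|_{P_t}^2$ be the optimal noiseless cost from $x_t=x$, and let $K_t=-(R_t+B_t^\top P_{t+1}B_t)^{-1}B_t^\top P_{t+1}A_t$. Set $K_T=0$. Completing squares gives, for every policy,

$$J(\pi)-J(\pi^*)=\sum_{t<T}\mathbb E^\pi\|u_t-K_tz_t\|^2_{R_t+B_t^\top P_{t+1}B_t}. \tag{2.3}$$

For the representation we use the normalization of Tian et al. (2022). Fix any integers $1\le k_t\le T-t+1$ and define

$$\bar Q_t=\sum_{s=t}^{t+k_t-1}\Phi_{s,t}^\top Q_s\Phi_{s,t},\qquad \bar M_t=\bar Q_t^{1/2}M_t,\qquad \beta_t=\sigma^+_{\min}(\bar M_t).$$

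With their choice of $k_t$, the matrix $\bar M_t$ is the target of their theorem, up to the order of the columns. We allow $\bar Q_t$ to be singular.

For a window length $H\ge1$, let $\bar h_t=E_th_t$ consist of the blocks $\xi_s$ with $t-H<s\le t$. Here $E_t$ is a selection matrix. Given matrices $W_t$ acting on $h_t$, let $[\![W_t]\!]$ be the matrix of the map $h_T\mapsto[W_0h_0;\dots;W_Th_T]$. We call $W_t$ *windowed* if $W_t=W_tE_t^\top E_t$. We will use two elementary facts.

- **(F1)** A block matrix whose $(t,s)$ block has norm at most $b_{t-s}$ has norm at most $\sum_jb_j$. This follows by summing over block diagonals.
- **(F2)** If every $W_t$ is windowed, then $\|[\![W_t]\!]\|\le\sqrt H\max_t\|W_t\|$. This follows from $\sum_t\|\bar h_t\|^2\le H\|h_T\|^2$.

Stability results like part (a) below are classical (Anderson and Moore, 1981). We give a proof because we need constants free of the dimensions.

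**Proposition 1.** There is $\varrho\in[\max(\rho,1/2),1)$, depending only on $\alpha,\rho,\kappa$, such that the following hold.

(a) $\|P_t\|,\|K_t\|,\|L_t\|,\|\operatorname{Cov}(i_t)\|\lesssim1$. Both $\Psi_{t,s}$ and $\Phi^K_{t,s}:=(A_{t-1}+B_{t-1}K_{t-1})\cdots(A_s+B_sK_s)$ have norm $\lesssim\varrho^{t-s}$.

(b) For $t<T$, let $K_t^\circ$ be the optimal gain at step $t$ of the problem that ends at $t'=\min(t+H,T)$ with terminal weight $Q_{t'}$. Then $\|K_t^\circ-K_t\|\lesssim\varrho^H$.

(c) Under the data distribution, $\|\operatorname{Cov}(x_{0:T})\|$, $\|\operatorname{Cov}(h_T)\|$ and $\|\operatorname{Cov}(h_T)^{-1}\|$ are $\lesssim1$.

*Proof.* (a) Comparison with zero control bounds $P_t$. The matrix $\Sigma_t^-$ is at most the state covariance under zero control, which is bounded. The bounds on $K_t$, $L_t$ and $\operatorname{Cov}(i_t)$ follow from their formulas.

On the optimal noiseless trajectory from $x_s=x$, we have $\sum_t\|u_t\|^2\le\kappa\|x\|_{P_s}^2\lesssim\|x\|^2$. Assumption 1 and (F1) then give $\sum_t\|x_t\|^2\lesssim\|x\|^2$. Hence $X_s=\sum_{t\ge s}(\Phi^K_{t,s})^\top\Phi^K_{t,s}$ satisfies $I\preceq X_s\preceq bI$ for some $2\le b\lesssim1$. Moreover,

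$$(A_s+B_sK_s)^\top X_{s+1}(A_s+B_sK_s)=X_s-I\preceq(1-1/b)X_s.$$

Iterating gives $\|\Phi^K_{t,s}\|^2\le b(1-1/b)^{t-s}$.

For the filter, the noise $v_j$ enters $x_t-z_t$ with coefficient $-\Psi_{t,j}L_j$. Since $\operatorname{Cov}(x_t-z_t)\preceq\Sigma_t^-$, we get $\sum_{j\le t}\|L_j^\top\Psi_{t,j}^\top x\|^2\lesssim\|x\|^2$ for all $x$. Telescoping gives

$$\Psi_{t,s}=\Phi_{t,s}-\sum_{j=s+1}^t\Psi_{t,j}L_jC_j\Phi_{j,s}.$$

By (F1), $\sum_{s\le t}\|\Psi_{t,s}^\top x\|^2\lesssim\|x\|^2$. Thus $X_t'=\sum_{s\le t}\Psi_{t,s}\Psi_{t,s}^\top\succeq I$ is bounded. It satisfies $F_tX'_{t-1}F_t^\top=X_t'-I$, so the same iteration applies.

(b) If $t'=T$, the gains agree. Otherwise, let $P^\circ$ denote the value matrices of the shorter problem, to which (a) also applies. Costs are nonnegative, so $P^\circ_{t+1}\preceq P_{t+1}$. Following the shorter problem's controller until $t'$ and the optimal one afterwards shows that $\|P_{t+1}-P^\circ_{t+1}\|\lesssim\varrho^{2(H-1)}$. The gain is Lipschitz in $P_{t+1}$ over bounded positive semidefinite matrices, because $R_t\succeq\kappa^{-1}I$.

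(c) The upper bounds follow from (F1). Write $y_{0:T}=\mathcal Tu_{0:T-1}+y^0$, where $\|\mathcal T\|\lesssim1$, the vector $y^0$ is independent of the inputs, and $\operatorname{Cov}(y^0)\succeq\kappa^{-1}I$. The map $(u,y^0)\mapsto(u,y)$ has an inverse of norm at most $1+\|\mathcal T\|$. This bounds $\operatorname{Cov}(h_T)^{-1}$. ∎

## 3 Methodology: Cost-driven state representation learning

Let $t'=\min(t+H,T)$, $\mathbf u_t=u_{t:t'-1}$ and $\mathbf R_t=\operatorname{diag}(R_t,\dots,R_{t'-1})$. Since $(R_t)$ is known, the data determine the two cumulative state costs

$$\bar c_t=\sum_{s=t}^{t'}\|x_s\|_{Q_s}^2,\qquad \bar c_t'=\sum_{s=t}^{\min(t',\,t+k_t-1)}\|x_s\|_{Q_s}^2.$$

These are our only regression targets. Observations serve only as covariates. Given $n$ samples of a covariate $g$ and a scalar target $q$, let $\hat\Sigma=\frac1n\sum_ig_ig_i^\top$ and $\bar q=\frac1n\sum_iq_i$. The estimator of Li (1992) is

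$$\operatorname{Quad}(g,q)=\tfrac12\,\hat\Sigma^{-1}\Big(\frac1n\sum_{i=1}^n(q_i-\bar q)\,g_ig_i^\top\Big)\hat\Sigma^{-1}.$$

**Algorithm 1 (Cost-driven learning of a recursive controller).** The parameters are a failure probability $p$ and a constant $a$.

1. Set
$$H=\lceil a\log(2nT/p)\rceil,\qquad \varepsilon=\sqrt{H^5d_c\,d/n}. \tag{3.1}$$
If $\varepsilon>1/a$, return zero matrices, and hence the zero policy.
2. For $t\le T$, compute $\hat N_t=\operatorname{Quad}(\bar h_t,\bar c_t')$. For $t<T$, compute $\hat\Omega_t=\operatorname{Quad}([\bar h_t;\mathbf u_t],\bar c_t)$, with lower blocks $\hat\Omega_t^{uh}$ and $\hat\Omega_t^{uu}$.
3. Let $\hat\Theta_t$ be the first $d_u$ rows of $-(\mathbf R_t+[\hat\Omega_t^{uu}]_+)^{-1}\hat\Omega_t^{uh}$. Set $\hat\Theta_T=0$.
4. Run Algorithm 2 on $\hat W_t=[\hat\Theta_t;\hat N_t]E_t$ to obtain $(\hat F_t,\hat G_t,\hat Y_t)$. Split $\hat Y_t=[\hat Y_t^u;\hat Y_t^c]$ in the same way as $\hat W_t$.
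5. Set $\hat K_t=\Pi_t\hat Y_t^u$, where $\Pi_t$ projects onto the top $\min(2Hd_c,d_u)$ left singular vectors of $\hat\Theta_t$.
6. Let the diagonal matrix $\Lambda_t$ hold the eigenvalues of $\hat N_t$ above $\varepsilon$, keeping at most the $d_x$ largest. Let $V_t$ hold their orthonormal eigenvectors. Set $\hat D_t=[\Lambda_t^{-1/2}V_t^\top\hat Y_t^c;\,0]\in\mathbb R^{d_x\times d_x}$.
7. Return $(\hat D_t)$ and the policy $\hat\pi$ given by
$$\hat z_t=\hat F_t\hat z_{t-1}+\hat G_t\xi_t\in\mathbb R^{d_x},\qquad \hat z_{-1}=0,\qquad u_t=\hat K_t\hat z_t.$$

We write $\hat z_t=\hat M_th_t$. The latent state has two readouts: $\hat K_t\hat z_t$ is the input, and $\hat D_t\hat z_t$ estimates the normalized Kalman state $\bar M_th_t$.

### 3.1 Learning the state representation function

**Algorithm 2 (Recursive realization).** The input is a family of windowed matrices $\hat W_t$.

1. Pad the $\hat W_t$ with zero rows to a common height. Let $\hat W_{t,s}$ be the block that multiplies $\xi_s$, with $\hat W_{t,s}=0$ for $t>T$.
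2. With $\lambda=e^{-1/H}$, form the block matrices $\hat{\mathcal H}_t=(\lambda^{-j}\hat W_{t+j,s})_{0\le j<H,\ 0\le s\le t}$.
3. Let $U_t$ hold the top $d_x$ left singular vectors of $\hat{\mathcal H}_t$, padded with zero columns if there are fewer.
4. Let $Z[s_0;\dots;s_{H-1}]=[s_1;\dots;s_{H-1};0]$ be the block shift. Return:
   - $\hat F_t=\lambda U_t^\top ZU_{t-1}$, with $\hat F_0=0$;
   - $\hat G_t$, equal to $U_t^\top$ times the last block column of $\hat{\mathcal H}_t$;
   - $\hat Y_t$, the first block row of $U_t$ without the padded rows.

**Why future inputs?** The optimal input depends on the state only through the cross term between the state and the future inputs in the cumulative cost. The regression estimates this term directly, so the policy involves no matrix square root.

**Why the weights?** The weights $\lambda^{-j}$ lie in $[1,e]$, so they cost only a constant factor. In return, every learned transition matrix is a strict contraction.

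## 4 Theoretical guarantees and proofs

**Theorem 1.** Under Assumptions 1 and 2, there is $a_0=a_0(\alpha,\rho,\kappa)$ with the following property. Fix $a\ge a_0$. For any $n\ge1$ and $p\in(0,1)$, let $H$ and $\varepsilon$ be as in (3.1). The output of Algorithm 1 satisfies $\|\hat F_t\|\le e^{-1/H}$ for all $t$. With probability at least $1-p$,

$$J(\hat\pi)-J(\pi^*)=O\Big(Tr\min\Big(1,\frac{d_c(d_y+d_u)\log^5(2nT/p)}{n}\Big)\Big), \tag{4.1}$$

and for all $0\le t\le T$,

$$\operatorname{dist}(\hat D_t\hat M_t,\bar M_t)=O\big(\min(1,\sqrt\varepsilon,\varepsilon/\beta_t)\big). \tag{4.2}$$

The hidden constants depend only on $\alpha,\rho,\kappa,a$.

Suppose the additional assumptions of Tian et al. (2022) hold. Their Assumption 5 says that $\beta_t\ge\beta$ for $t<\ell$. For $t\ge\ell$, their Proposition 2 and our Proposition 1(c) give $\beta_t\gtrsim\nu$, their controllability constant. So (4.2) is $\widetilde O(\sqrt{d_cd/n}/\min(\beta,\nu))$ at every step.

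Their form of the policy, a gain applied to the estimate of $\bar M_th_t$, is also available. Perturb $\hat D_t$ by an arbitrarily small amount to make it invertible. Then the pair $(\hat D_t\hat M_t,\hat K_t\hat D_t^{-1})$ defines the same policy $\hat\pi$.

Neither bound can be improved beyond logarithmic factors. Fix $T,d_y,d_u\ge1$ and $1\le d_c\le d_x$. Let $\mathcal C$ be the class of problems of these sizes that satisfy Assumptions 1 and 2 with $(\alpha,\rho,\kappa)=(2,1/2,2)$.

**Theorem 2.** Let $\varepsilon_0=\sqrt{d_cd/n}$. There is an absolute constant $c>0$ such that, for every $n\ge1$ and every possibly randomized learner using the data of §2, the following hold.

(a) On some problem in $\mathcal C$, with probability at least $1/2$, the learned policy has
$$J(\hat\pi)-J(\pi^*)\ge c\,Tr\min(1,\varepsilon_0^2).$$

(b) Let $\beta\in(0,1/4]$. On some problem in $\mathcal C$ with $\beta_1\ge\beta$, with probability at least $1/2$, the learner's estimate $\hat X$ of $\bar M_1$ has
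$$\operatorname{dist}(\hat X,\bar M_1)\ge c\min(1,\sqrt{\varepsilon_0},\varepsilon_0/\beta).$$

The change from $n^{-1/2}$ to $n^{-1/4}$ for weak signals has a known counterpart in phase retrieval (Lecué and Mendelson, 2015). We now prove one proposition and four lemmas, and then the two theorems.

### 4.1 Proposition on multi-step cumulative costs

Let $\zeta_t=[Q_t^{1/2}x_t;\dots;Q_{t'}^{1/2}x_{t'}]$, so that $\bar c_t=\|\zeta_t\|^2$. Unrolling the dynamics gives

$$\zeta_t=\Gamma_tx_t+\Xi_t\mathbf u_t+(\text{a linear function of }w_{t:t'-1}),$$

where $\|\Gamma_t\|,\|\Xi_t\|\lesssim1$ by (F1). Let $\zeta_t'$ and $\Gamma_t'$ consist of the first $\min(k_t,H+1)$ block rows of $\zeta_t$ and $\Gamma_t$. Then $\bar c_t'=\|\zeta_t'\|^2$.

**Proposition 2.** Under the data distribution, define $\tilde M_t$ by $\mathbb E[x_t\mid\bar h_t]=\tilde M_t\bar h_t$.

(a) $\mathbb E[\zeta_t\mid\bar h_t,\mathbf u_t]=\Gamma_t\tilde M_t\bar h_t+\Xi_t\mathbf u_t$ and $\mathbb E[\zeta'_t\mid\bar h_t]=\Gamma_t'\tilde M_t\bar h_t$. The covariances of $\zeta_t$ and $\zeta_t'$ have norm $\lesssim1$ and rank at most $2Hd_c$.

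(b) $\|M_t\|\lesssim1$, $\|\tilde M_tE_t-M_t\|\lesssim\varrho^H$ and $\|\Gamma_t'^\top\Gamma_t'-\bar Q_t\|\lesssim\varrho^H$.

(c) For $t<T$, $K_t^\circ$ equals the first $d_u$ rows of $-(\mathbf R_t+\Xi_t^\top\Xi_t)^{-1}\Xi_t^\top\Gamma_t$. Its rank is at most $2Hd_c$.

*Proof.* The vectors $\mathbf u_t$, $w_{t:t'-1}$ and $(x_t,h_t)$ are independent, which gives the conditional means. The covariance bound follows from Proposition 1(c). Both $\zeta_t$ and the columns of $\Gamma_t$ lie in the range of $\operatorname{diag}(Q_t,\dots,Q_{t'})$, whose dimension is at most $(H+1)d_c$. This gives the rank bounds.

For (b), let $M_t^{\rm old}=M_t(I-E_t^\top E_t)$. By (2.2) and Proposition 1(a), $\|M_t\|\lesssim1$ and $\|M_t^{\rm old}\|\lesssim\varrho^H$. The tower property gives

$$\tilde M_t=M_tE_t^\top+M_t^{\rm old}\operatorname{Cov}(h_t)E_t^\top\operatorname{Cov}(\bar h_t)^{-1}.$$

The second term is $\lesssim\varrho^H$ by Proposition 1(c), which proves the second claim. The third is a geometric tail bound from Assumption 1.

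For (c), the noiseless shorter problem is to minimize $\|\Gamma_tx+\Xi_t\mathbf u\|^2+\|\mathbf u\|_{\mathbf R_t}^2$ over $\mathbf u$. The first input of its unique minimizer is $K_t^\circ x$. ∎

### 4.2 Quadratic regression bound

We use two standard inequalities. Each holds with probability at least $1-2e^{-s}$.

- For i.i.d. standard normal $\gamma_j$ and weights $\lambda_j\ge0$, we have $|\sum_j\lambda_j(\gamma_j^2-1)|\le2(s\sum_j\lambda_j^2)^{1/2}+2s\max_j\lambda_j$ (Laurent and Massart, 2000, Lemma 1).
- If $\mathbb E|X|^k\le\frac12k!\,vb^{k-2}$ for all $k\ge2$, then the mean of $n$ independent copies of $X$ is within $\sqrt{2vs/n}+bs/n$ of $\mathbb EX$ (Bernstein's inequality; Boucheron et al., 2013, Theorem 2.10).

**Lemma 1 (Quadratic regression).** Let $(g,\zeta)$ be centered and jointly Gaussian, with $\mathbb E[\zeta\mid g]=Wg$ and $\|\operatorname{Cov}(g)^{-1}\|,\|\operatorname{Cov}(\zeta)\|\lesssim1$. Suppose that $\dim g\le D$, that $\operatorname{rank}\operatorname{Cov}(\zeta)\le m$, and that $\min(m,D)\ge H\ge\max(1,\log n)$. If $\omega=\sqrt{mD/n}$ is below a small absolute constant, then with probability at least $1-8ne^{-H}$,

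$$\|\operatorname{Quad}(g,\|\zeta\|^2)-W^\top W\|\lesssim\omega.$$

*Proof.* Let $\Sigma=\operatorname{Cov}(g)$. Replacing $g$ by $\Sigma^{-1/2}g$ multiplies both matrices on the left and on the right by $\Sigma^{1/2}$. Since $\|\Sigma^{-1}\|\lesssim1$, we may assume $\Sigma=I$. Then $WW^\top\preceq\operatorname{Cov}(\zeta)$, so $\|W\|\lesssim1$.

Let $b=\|\zeta\|^2-\mathbb E\|\zeta\|^2$. The Gaussian fourth-moment formula gives $\mathbb E[b\,gg^\top]=2W^\top W$. Also, $b$ has the law of $\sum_{j\le m}\lambda_j(\gamma_j^2-1)$ with $0\le\lambda_j\lesssim1$. Hence $\mathbb Eb^4\lesssim m^2$. Since $H\le m$, there is $\tau\lesssim m$ with $\mathbb P(|b|>\tau)\le2e^{-H}$.

Put $b'=b\,\mathbb 1\{|b|\le\tau\}$. For a unit vector $v$ and $k\ge2$,

$$\mathbb E|b'(v^\top g)^2|^k\le\tau^{k-2}(\mathbb Eb^4)^{1/2}\big(\mathbb E(v^\top g)^{4k}\big)^{1/2}\lesssim m\,k!\,(4\tau)^{k-2},$$

because $\mathbb E(v^\top g)^{4k}\le16^k(k!)^2$. Apply Bernstein's inequality with $s=D\log9+H\le4D$ to each point of a $1/4$-net of the sphere of size at most $9^D$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net. So, with probability at least $1-2e^{-H}$,

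$$\Big\|\frac1n\sum_ib_i'g_ig_i^\top-\mathbb E[b'gg^\top]\Big\|\lesssim\sqrt{\frac{mD}n}+\frac{\tau D}n\lesssim\omega.$$

By Hölder's inequality, $\|\mathbb E[(b-b')gg^\top]\|\lesssim(\mathbb Eb^4)^{1/4}\,\mathbb P(|b|>\tau)^{1/2}\lesssim\sqrt{m/n}$. We intersect with three more events.

- $b_i=b_i'$ for all $i$. This fails with probability at most $2ne^{-H}$.
- The sample mean satisfies $|\bar b|\lesssim\sqrt{mH/n}+H/n\lesssim\omega$. By the Laurent–Massart inequality, this fails with probability at most $2e^{-H}$.
- $\|\hat\Sigma-I\|$ is at most an absolute multiple of $\sqrt{D/n}\le\omega$, and hence at most $1/2$. By the net argument with $b'$ replaced by $1$, this fails with probability at most $2e^{-H}$.

The middle factor of the estimator equals $\frac1n\sum_ib_ig_ig_i^\top-\bar b\,\hat\Sigma$. On these events, its distance from $2W^\top W$ is $\lesssim\omega$, and $\|\hat\Sigma^{-1}-I\|\lesssim\omega$. The claim follows. ∎

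### 4.3 Matrix factorization bound

The next lemma is an operator-norm, rank-adaptive relative of Lemma 5.4 of Tu et al. (2016). Truncating small eigenvalues follows Tian et al. (2022).

**Lemma 2.** Let $X$ have $d_x$ rows, and put $N=X^\top X$ and $\beta=\sigma_{\min}^+(X)$. Let $\hat N$ be symmetric with $\|\hat N-N\|\le\theta/2$, where $\theta>0$. Let $\Lambda$ and $V$ hold the eigenvalues of $\hat N$ above $\theta$ and their orthonormal eigenvectors. There are at most $d_x$ such eigenvalues, each is at least $\max(\theta,2\beta^2/3)$, and

$$\operatorname{dist}([\Lambda^{1/2}V^\top;0],X)\le3\min(\sqrt\theta,\theta/\beta).$$

*Proof.* The case $X=0$ is immediate, so let $X\ne0$. Suppose first that $k\ge1$ eigenvalues are kept, and let $\mu>\theta$ be the smallest. By Weyl's inequality, the $k$th eigenvalue of $N$ is positive, and so is at least $\beta^2$. Thus $k\le d_x$ and $\mu\ge\beta^2-\theta/2\ge\beta^2-\mu/2$.

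Let $\mathcal E=N-\hat N$ and $U=XV\Lambda^{-1/2}$. Then

$$U^\top U-I=\Lambda^{-1/2}V^\top\mathcal EV\Lambda^{-1/2},\qquad U^\top X=\Lambda^{1/2}V^\top+\Lambda^{-1/2}V^\top\mathcal E.$$

The spectrum of $U^\top U$ lies in $[1/2,3/2]$, and $S_1=U(U^\top U)^{-1/2}$ has orthonormal columns. Write $x^{-1/2}-1=f(x)(x-1)$, where $f(x)=-1/(x+\sqrt x)$ has $|f|\le1$ on this interval. Then

$$S_1^\top X-\Lambda^{1/2}V^\top=f(U^\top U)\Lambda^{-1/2}V^\top\mathcal EVV^\top+(U^\top U)^{-1/2}\Lambda^{-1/2}V^\top\mathcal E.$$

Its norm is at most $(1+\sqrt2)\theta/(2\sqrt\mu)\le\frac32\min(\sqrt\theta,\theta/\beta)$.

Complete $S_1$ to an orthogonal matrix $[S_1,S_2]$, and let $\Pi=I-VV^\top$. If no eigenvalue is kept, take $S_2=I$ and $\Pi=I$. In both cases $S_2^\top X=S_2^\top X\Pi$. The discarded eigenvalues lie in $[-\theta/2,\theta]$, so $\|N\Pi\|\le3\theta/2$. This gives $\|X\Pi\|^2\le3\theta/2$. Since $X=(X^\top)^\dagger N$, it also gives $\|X\Pi\|\le3\theta/(2\beta)$. Adding the bounds for the two blocks proves the lemma. ∎

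### 4.4 Recursive realization bound

**Lemma 3.** Let $W_t=Y_tM_t$ for arbitrary matrices $Y_t$. Let $\hat W_t$ be windowed, with $\|[\![\hat W_t-W_t]\!]\|\le\gamma$. Then the output of Algorithm 2 satisfies $\|\hat F_t\|\le e^{-1/H}$ and

$$\|[\![\hat Y_t\hat M_t-\hat W_t]\!]\|\le e\sqrt H\,\gamma.$$

*Proof.* The first claim holds because $\|U_t\|,\|Z\|\le1$. For the second, we keep the padded rows, since deleting them cannot increase the norm.

Form $\mathcal H_t$ from $(W_t)$ as $\hat{\mathcal H}_t$ is formed from $(\hat W_t)$. By (2.2), its $j$th block row is $\lambda^{-j}Y_{t+j}\Psi_{t+j,t}M_t$, or zero if $t+j>T$. So $\operatorname{rank}\mathcal H_t\le d_x$. Up to weights at most $e$ and zero rows, $\hat{\mathcal H}_t-\mathcal H_t$ is a submatrix of $[\![\hat W_t-W_t]\!]$. The Eckart–Young–Mirsky theorem therefore gives

$$\|(I-U_tU_t^\top)\hat{\mathcal H}_t\|\le e\gamma.$$

Fix any vector $h_T$. Define

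$$s_t=\hat{\mathcal H}_th_t,\qquad b_t=(I-U_tU_t^\top)s_t,\qquad f_t=s_t-U_t\hat z_t,$$

with $s_{-1}=f_{-1}=0$. Only the last $H$ block columns of $\hat{\mathcal H}_t$ can be nonzero, so $\|b_t\|\le e\gamma\|\bar h_t\|$.

Let $\mathcal B_t$ be the last block column of $\hat{\mathcal H}_t$. Comparing block rows gives $s_t=\lambda Zs_{t-1}+\mathcal B_t\xi_t$. For the last block row, this uses $\hat W_{t+H-1,s}=0$ for $s<t$. Hence $U_t\hat z_t=U_tU_t^\top(s_t-\lambda Zf_{t-1})$, and

$$f_t=b_t+\lambda U_tU_t^\top Zf_{t-1}.$$

The two terms on the right are orthogonal. Let $f_t^0=(\hat W_t-\hat Y_t\hat M_t)h_t$ be the first block of $f_t$. Then

$$\|f_t^0\|^2+\|Zf_t\|^2=\|f_t\|^2\le\|b_t\|^2+\|Zf_{t-1}\|^2.$$

Summing over $t$ gives $\sum_t\|f_t^0\|^2\le\sum_t\|b_t\|^2\le e^2\gamma^2H\|h_T\|^2$. ∎

### 4.5 Perturbed linear quadratic control

**Lemma 4.** Consider a policy $u_t=(K_tM_t+\Delta_t)h_t$, and let $\Delta=[\![\Delta_t]\!]$ with $\Delta_T=0$. If $\|\Delta\|$ is below a constant depending only on $\alpha,\rho,\kappa$, then

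$$J(\pi)-J(\pi^*)\lesssim\min\big(\|\Delta\|_F^2,\ T\min(d_u,d_y)\|\Delta\|^2\big).$$

Separately, the zero policy has suboptimality gap $\lesssim Tr$.

*Proof.* Let $\eta_t=u_t-K_tz_t$ for $t<T$, and $\eta_T=0$. Write $\eta=\eta_{0:T}$ and $i=i_{0:T}$. By (2.3), the gap is $\lesssim\mathbb E\|\eta\|^2$. By (2.1),

$$z_{t+1}=(A_t+B_tK_t)z_t+B_t\eta_t+L_{t+1}i_{t+1},$$

and $u_t,y_t$ are bounded linear functions of $(z_t,\eta_t,i_t)$. Proposition 1(a) and (F1) give $h_T=\mathcal G_1i+\mathcal G_2\eta$, for fixed matrices with $\|\mathcal G_1\|,\|\mathcal G_2\|\lesssim1$.

Since $\eta=\Delta h_T$, the condition $\|\Delta\|\|\mathcal G_2\|\le1/2$ implies $\|\eta\|\le2\|\Delta\mathcal G_1i\|$. Therefore $\mathbb E\|\eta\|^2\lesssim\|\Delta\mathcal G_1\|_F^2$. The matrix $\Delta\mathcal G_1$ has rank at most $(T+1)\min(d_u,d_y)$, and both bounds follow.

Under the zero policy, (2.1), Assumption 1 and (F1) show that the map $i\mapsto\eta$ has norm $\lesssim1$. The same rank count bounds the gap by a constant times $T\min(d_u,d_y)$. The gap is also at most the total cost $\sum_t\operatorname{tr}(Q_t\operatorname{Cov}(x_t))\lesssim Td_c$. ∎

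### 4.6 Proof of Theorem 1

Suppose first that $\varepsilon>1/a$, so that the output is zero. Lemma 4 gives (4.1). For (4.2), the error is $\|\bar M_t\|$. Either this is zero, or $\beta_t\le\|\bar M_t\|\lesssim1$ and the minimum in (4.2) is bounded below by a positive constant.

Now suppose that $\varepsilon\le1/a$. The bound on $\hat F_t$ is part of Lemma 3. Put

$$\delta=H\sqrt{d_cd/n}=\varepsilon H^{-3/2}.$$

Take $a_0$ large enough that $\varrho^H\le1/n\le\delta$ and $32nTe^{-H}\le p$. The constants below do not depend on $a$. By enlarging $a_0$, we can therefore make $\varepsilon$ and $\delta/\varepsilon$ as small as the lemmas require.

**Prediction of the cumulative costs.** Apply Lemma 1 to each regression in Step 2, with $m=2Hd_c$ and $D=2Hd$, so that $\omega=2\delta$. Its hypotheses hold by Propositions 1(c) and 2(a), since each covariate is a subvector of $h_T$. There are at most $4T$ regressions. Hence, with probability at least $1-p$, for all $t$,

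$$\|\hat\Omega_t^{uu}-\Xi_t^\top\Xi_t\|,\quad \|\hat\Omega_t^{uh}-\Xi_t^\top\Gamma_t\tilde M_t\|,\quad \|\hat N_t-\tilde M_t^\top\Gamma_t'^\top\Gamma_t'\tilde M_t\|\ \lesssim\ \delta.$$

The rest of the proof is deterministic on this event.

The negative eigenvalues of $\hat\Omega_t^{uu}$ have magnitude $\lesssim\delta$, so the first bound also holds for $[\hat\Omega_t^{uu}]_+$. Both $\mathbf R_t+[\hat\Omega_t^{uu}]_+$ and $\mathbf R_t+\Xi_t^\top\Xi_t$ are at least $\kappa^{-1}I$. Their inverses thus differ by $\lesssim\delta$, and Proposition 2(c) gives

$$\|\hat\Theta_t-K_t^\circ\tilde M_t\|\lesssim\delta\qquad(t<T). \tag{4.3}$$

With Propositions 1(b) and 2(b), we obtain for all $t$

$$\|\hat\Theta_tE_t-K_tM_t\|\lesssim\delta,\qquad \|E_t^\top\hat N_tE_t-\bar M_t^\top\bar M_t\|\lesssim\delta. \tag{4.4}$$

**Realization of the filter.** Let $W_t=[K_t;\,E_tM_t^\top\bar Q_t]M_t$. Since $E_tE_t^\top=I$, (4.4) gives $\|\hat W_t-W_t\|\lesssim\delta$. Split

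$$\hat W_t-W_t=(\hat W_t-W_t)E_t^\top E_t-W_t(I-E_t^\top E_t).$$

The first term is windowed, so (F2) applies. The second has blocks of norm $\lesssim\varrho^{t-s}$ for $t-s\ge H$ and zero blocks otherwise, so (F1) applies. These bounds, followed by Lemma 3, give

$$\|[\![\hat W_t-W_t]\!]\|\lesssim\sqrt H\delta,\qquad \|[\![\hat Y_t\hat M_t-\hat W_t]\!]\|\lesssim H\delta. \tag{4.5}$$

**Recovery of the state representation function.** By (4.4), Lemma 2 applies to $X=\bar M_t$ and the estimate $E_t^\top\hat N_tE_t$, with $\theta=\varepsilon$. The kept eigenvalues and eigenvectors are $\Lambda_t$ and $E_t^\top V_t$. So $\check M_t=[\Lambda_t^{1/2}V_t^\top E_t;0]$ satisfies $\operatorname{dist}(\check M_t,\bar M_t)\le3\min(\sqrt\varepsilon,\varepsilon/\beta_t)$. Moreover,

$$\hat D_t\hat M_t-\check M_t=[\Lambda_t^{-1/2}V_t^\top(\hat Y_t^c\hat M_t-\hat N_tE_t);\,0].$$

By (4.5), $H\delta\le\varepsilon$ and the eigenvalue bound in Lemma 2, this has norm $\lesssim\varepsilon/\max(\sqrt\varepsilon,\beta_t)$. This proves (4.2).

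**Suboptimality of the policy.** Let $\Delta_t=\hat K_t\hat M_t-K_tM_t$ for $t<T$. Then

$$\Delta_t=\Pi_t(\hat Y_t^u\hat M_t-\hat\Theta_tE_t)-(I-\Pi_t)\hat\Theta_tE_t+(\hat\Theta_tE_t-K_tM_t).$$

Since $\operatorname{rank}K_t^\circ\le2Hd_c$, (4.3) gives $\|(I-\Pi_t)\hat\Theta_t\|\lesssim\delta$. Applying (F2) to the middle term and (4.5) to the others yields $\|\Delta\|\lesssim H\delta\le\varepsilon$. So Lemma 4 applies.

For the Frobenius norm, write

$$\Delta_t=(\hat K_t\hat M_t-K_t^\circ M_t)+(K_t^\circ-K_t)M_t.$$

The second term has Frobenius norm $\lesssim\sqrt{d_u}/n\le\delta$. The first has rank at most $4Hd_c$ and operator norm $\lesssim H\delta$. Hence $\|\Delta\|_F^2\lesssim Td_cH^3\delta^2$. Lemma 4 now gives

$$J(\hat\pi)-J(\pi^*)\lesssim T\min(d_c,d_u,d_y)\,H^3\delta^2=Tr\varepsilon^2,$$

which is (4.1). ∎

### 4.7 Proof of Theorem 2

We may assume $d_x=d_c$, by making any additional state coordinates identically zero and cost-free. Let $D=\max(d_y,d_u)$ and $\varepsilon_1=\sqrt{d_cD/n}$, so that $\varepsilon_1\ge\varepsilon_0/\sqrt2$. Write $\chi^2_m(\lambda)$ for the law of $\|g\|^2$ when $g\sim\mathcal N(\mu,I_m)$ and $\|\mu\|^2=\lambda$. We use Lemmas 5 and 6 from the appendix.

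**Problems with uninformative observations.** Take $\Sigma_0=I$ and $R_t=I$. Split time into $\lceil T/2\rceil$ pairs $(t,t+1)$ with $t$ even. Each pair is specified by matrices $X\in\mathbb R^{d_c\times d_y}$ and $Y\in\mathbb R^{d_c\times d_u}$ of norm at most $1/2$:

| step | $A$ | $B$ | $\Sigma_w$ | $C$ | $\Sigma_v$ | $Q$ |
|---|---|---|---|---|---|---|
| $t$ | $I$ | $Y$ | $XX^\top$ | $X^\top$ | $I-X^\top X$ | $0$ |
| $t+1$ | $0$ | $0$ | $I$ | $0$ | $I$ | $I$ |

If $T$ is even, set $C_T=0$, $\Sigma_{v_T}=I$ and $Q_T=0$. All these problems lie in $\mathcal C$.

Each pair starts from a fresh standard normal state. The observations are i.i.d. standard normal and are unaffected by the inputs. Given the history and $u_t$, we have $x_t\sim\mathcal N(Xy_t,I-XX^\top)$, and so $x_{t+1}\sim\mathcal N(Xy_t+Yu_t,I)$. Thus the data depend on the parameters only through the state costs. Given all observations and inputs, these costs are independent, with

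$$\|x_{t+1}\|^2\sim\chi^2_{d_c}(\lambda),\qquad \lambda=\|Xy_t+Yu_t\|^2. \tag{4.6}$$

Since $P_{t+1}=I$, the optimal input is $K_tz_t=-(I+Y^\top Y)^{-1}Y^\top Xy_t$.

If $d_y\ge d_u$, call $X$ the *unknown* matrix and let $\phi=y_t$. Otherwise, call $Y$ the unknown matrix and let $\phi=u_t$. In both cases $\phi\sim\mathcal N(0,I_D)$ in the data.

**Part (a).** Let $k=\lceil T/2\rceil$ and $\tau=\min(1,\varepsilon_1)/16$. Draw $V_1,\dots,V_k\in\mathbb R^{r\times D}$ from the prior of Lemma 6, so that $\|V_j\|\le1/4$. In pair $j$, let the unknown matrix be $[V_j;0]$. Let the other matrix have $\frac12I_r$ in its top left corner and zeros elsewhere. Then $\lambda=\|V_j\phi+\psi/2\|^2$, where $\psi$ holds the first $r$ coordinates of the other vector among $y_t,u_t$.

Define a reference law $\mathbb Q$ by replacing $\lambda$ in (4.6) with $\lambda_0=\|\psi\|^2/4+r\tau^2$. Then

$$\lambda-\lambda_0=\psi^\top V_j\phi+(\|V_j\phi\|^2-r\tau^2).$$

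Consider first the Gaussian prior before conditioning. The two terms are uncorrelated, and the first has second moment $r\tau^2$. The variable $\|V_j\phi\|^2$ is distributed as $\tau^2/D$ times a product of independent $\chi_r^2$ and $\chi^2_D$ variables. Its mean is $r\tau^2$ and its variance is $\tau^4(2r+2r(r+2)/D)\le8r\tau^4$. Conditioning at most doubles the second moment of $\lambda-\lambda_0$, so $\mathbb E(\lambda-\lambda_0)^2\le4r\tau^2$. By Lemma 5 and the chain rule,

$$\mathbb E\operatorname{KL}(\mathbb P_V\|\mathbb Q)\le\frac{2nkr\tau^2}{d_c}\le krD\log2.$$

Next, the optimal input in pair $j$ is $f(V_j)y_t$. Up to zero padding,

$$f(V)=-\tfrac25V\quad\text{if }d_y\ge d_u,\qquad f(V)=-\tfrac12(I+V^\top V)^{-1}V^\top\quad\text{otherwise}.$$

On the set $\|V\|\le1/4$, both maps satisfy $\|f(V)-f(V')\|_F\ge\frac13\|V-V'\|_F$. To see this for the second map, expand $(I+V^\top V)^{-1}V^\top=V^\top+\sum_{l\ge1}(-V^\top V)^lV^\top$. The sum is Lipschitz in Frobenius norm with constant at most $\sum_{l\ge1}(2l+1)16^{-l}<1/4$.

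Fix a policy of finite cost, and let $\hat f_j=\mathbb E^\pi[u_ty_t^\top]$ for pair $j$. This matrix does not depend on $V$, because the joint law of the observations and inputs does not. By (2.3) and orthogonal projection onto linear functions of $y_t$,

$$J(\pi)-J(\pi^*)\ge\sum_j\|\hat f_j-f(V_j)\|_F^2.$$

Call a policy successful if its gap is at most $\gamma=10^{-5}kr\tau^2/36$. If one policy succeeds for both $V$ and $V'$, then $\sum_j\|V_j-V_j'\|_F^2\le36\gamma$. So its success set lies in a ball of the size allowed in Lemma 6. That lemma proves (a).

**Part (b).** Set $X=Y=0$ in every pair except the first. Let $\tau=\min(1,\sqrt{\varepsilon_1},\varepsilon_1/\beta)/32$ and $b=\beta+4\tau$. Draw a single row vector $V\in\mathbb R^{1\times D}$ from the prior of Lemma 6, and put $\vartheta=be_1^\top+V$. Then $\beta\le\|\vartheta\|\le1/2$.

In the first pair, let the unknown matrix be $[\vartheta;0]$ and let the other be zero. Then $\bar M_1h_1=[\vartheta\phi;0]$, so $\beta_1\ge\beta$.

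Here $\lambda=(b\phi_1+V\phi)^2$, and we define $\mathbb Q$ by $\lambda_0=b^2\phi_1^2$. Before conditioning the prior,

$$\mathbb E(\lambda-\lambda_0)^2=\frac{D+2}{D}\,(4b^2\tau^2+3\tau^4)\le13b^2\tau^2.$$

Since $b\tau\le\varepsilon_1/16$, Lemma 5 gives $\mathbb E\operatorname{KL}(\mathbb P_V\|\mathbb Q)\le13nb^2\tau^2/d_c\le D\log2$.

Call $\hat X$ successful if $\operatorname{dist}(\hat X,\bar M_1)\le\gamma$, where $8\gamma^2=10^{-5}\tau^2$. Suppose it succeeds for both $\vartheta$ and $\vartheta'$. Then $\|s\vartheta-s'\vartheta'\|\le2\gamma$ for some unit column vectors $s,s'$. This matrix has rank at most two, so

$$\min_\pm\|\vartheta\pm\vartheta'\|^2\le\|s\vartheta-s'\vartheta'\|_F^2\le8\gamma^2.$$

The success set thus lies in two balls of the size allowed in Lemma 6. That lemma proves (b). ∎

## 5 Concluding remarks

Predicting costs is enough to learn time-varying LQG control at the minimax rate, up to logarithmic factors. The rate depends on the rank of the cost and not on the state dimension or the controllability index, and a stable recursive filter attains it.

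Some questions remain. Our bounds on the suboptimality gap differ by a factor $\log^5(2nT/p)$, and we have not optimized their dependence on $\alpha,\rho,\kappa$. The lower bounds concern Gaussian exploration over the whole class $\mathcal C$, so adaptive exploration or further structure may allow better rates. Finally, our algorithm differs from that of Tian et al. (2022) and does not estimate the open-loop matrices $(A_t,B_t)$. We do not know whether their algorithm attains the same rate.

## Appendix

**Lemma 5.** For all integers $m\ge1$ and all $\lambda,\lambda'\ge0$,

$$\operatorname{KL}\big(\chi_m^2(\lambda)\,\|\,\chi_m^2(\lambda')\big)\le\frac{(\lambda-\lambda')^2}{2m}.$$

*Proof.* The law $\chi_m^2(\lambda)$ is that of a central $\chi^2_{m+2j}$ variable with $j\sim\operatorname{Poisson}(\lambda/2)$. Adding an independent $\chi^2_{2j'}$ variable with $j'\sim\operatorname{Poisson}(\min(\lambda,\lambda')/2)$ therefore raises the noncentrality by $\min(\lambda,\lambda')$. By the data processing inequality, it suffices to compare $\chi_m^2(\mu)$ and $\chi_m^2(0)$ in both orders, where $\mu=|\lambda-\lambda'|$.

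Their likelihood ratio at $q$ is $e^{-\mu/2}\varphi(\sqrt{\mu q})$. Here $\varphi(s)=\mathbb Ee^{s\omega_1}$, with $\omega$ uniform on the unit sphere of $\mathbb R^m$. The radial function $x\mapsto\mathbb Ee^{\langle x,\omega\rangle}$ equals its own Laplacian, so $\varphi''+(m-1)\varphi'/s=\varphi$. Hence $f=\varphi'/\varphi$ satisfies

$$(s^{m-1}f)'=s^{m-1}(1-f^2),\qquad f(0)=0,\qquad f\ge0\ \text{ on }[0,\infty).$$

Integrating gives $f\le s/m$. Substituting this back gives $f\ge s/m-s^3/(m^2(m+2))$. Therefore

$$\frac{s^2}{2m}-\frac{s^4}{4m^2(m+2)}\le\log\varphi(s)\le\frac{s^2}{2m}.$$

Under $\chi_m^2(\mu)$ we have $\mathbb Eq=m+\mu$, so the upper bound gives $\operatorname{KL}(\chi_m^2(\mu)\|\chi_m^2(0))\le\mu^2/(2m)$. Under $\chi_m^2(0)$ we have $\mathbb Eq=m$ and $\mathbb Eq^2=m(m+2)$, so the lower bound gives $\operatorname{KL}(\chi_m^2(0)\|\chi_m^2(\mu))\le\mu^2/(4m)$. ∎

The last lemma is Fano's method for a truncated Gaussian prior.

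**Lemma 6.** Let $k\ge1$, $1\le r\le D$ and $\tau>0$. Let $V_1,\dots,V_k\in\mathbb R^{r\times D}$ be independent, each with i.i.d. $\mathcal N(0,\tau^2/D)$ entries conditioned on $\|V_j\|\le4\tau$. Each conditioning event has probability at least $1/2$.

Let the data have law $\mathbb P_V$, and suppose that $\mathbb E\operatorname{KL}(\mathbb P_V\|\mathbb Q)\le krD\log2$ for some fixed law $\mathbb Q$. Suppose also that, for each possible output of a learner, the set of $V$ for which that output is successful lies in the union of two Frobenius balls of squared radius $10^{-5}kr\tau^2$. Then for some $V$ in the support of the prior, the learner succeeds with probability at most $1/2$.

*Proof.* An $r\times D$ standard Gaussian matrix has expected norm at most $\sqrt r+\sqrt D$ (Vershynin, 2018, Theorem 7.3.1). So $\mathbb E\|V_j\|\le2\tau$ before conditioning, and Markov's inequality gives the first claim.

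Let $N=krD$ and $s=10^{-5}$. For $g\sim\mathcal N(0,I_N)$ and any $x$, bounding the density of $g$ by $(2\pi)^{-N/2}$ gives

$$\mathbb P(\|g-x\|^2\le sN)\le e^{N/2}\,\mathbb Ee^{-\|g-x\|^2/(2s)}\le(es)^{N/2}.$$

Two balls of the stated size therefore have prior mass at most $2\cdot2^k(es)^{N/2}\le16^{-N}$. If the data are drawn from $\mathbb Q$ independently of $V$, the learner thus succeeds with probability at most $16^{-N}$.

Let $P$ be the success probability when $V$ is drawn from the prior and the data from $\mathbb P_V$. The data processing inequality, applied to the indicator of success, gives

$$P\,N\log16-\log2\le\mathbb E\operatorname{KL}(\mathbb P_V\|\mathbb Q)\le N\log2.$$

Hence $P\le1/2$, and some $V$ has success probability at most $1/2$. ∎
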